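# Global Metamodels Induced by Local Gaussian Processes in Two-Stage Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global-local methods for two-stage optimization via simulation place one Gaussian process on the simulation response and another on the first-stage objective. Since the objective is a function of the response, the first model determines what the second should be. We identify this induced model. If the response has Matérn smoothness $\nu\le\infty$ and there are $d$ continuous random inputs, the objective has the spectral tail of a Matérn process with smoothness $\min\{\nu,3/2\}+d/2$. This holds for every compact set of at least two second-stage decisions, in any dimension. In particular, a local Gaussian correlation induces global smoothness $(d+3)/2$. In that case, for finite decision sets, we also obtain the exact Sobolev regularity of the objective and a non-Gaussian scaling law for its increments. Given $N$ solved scenarios and $m$ first-stage variables, a global Gaussian correlation with bounded parameters converges at best logarithmically. The best linear predictor has squared error of order $N^{-(d+3)/(d+3+m)}$, while a nonlinear predictor attains $N^{-1}$ up to logarithms.

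## 1 Introduction

A manufacturer commits to capacity before demand is known and schedules production afterwards. Decisions of this kind lead to the two-stage stochastic program

$$
\min_{x}\ c_0(x)+G(x),\qquad G(x)=\int Q(x,\xi)\,F(d\xi),\qquad Q(x,\xi)=\min_{y\in\mathcal Y}q(x,y,\xi). \tag{1}
$$

Here $x$ and $y$ are the first- and second-stage decisions, $\xi\sim F$ is the scenario, and $c_0$ is a known cost. The response $q$ is available only through simulation.

Xie, Yi and Zheng [1] solve (1) with two Gaussian process (GP) metamodels. A *local* one describes $q$, and a *global* one describes the objective. The two are postulated separately, and both are given the Gaussian correlation function in the experiments. This suggests a question. *If the local model is correct, what is the correct global model, and how much accuracy is lost by using a GP for it?*

There are three difficulties.

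1. The minimum of a GP over a general set has no tractable distribution.
2. Minimization creates kinks, while integration over scenarios smooths them. The net effect must be determined.
3. The objective is not Gaussian, so its covariance settles neither the regularity of its paths nor the best attainable prediction error.

Our contributions are as follows.

- We find the spectral tail of $G$, including its constant. Recourse caps the smoothness at $3/2$, and each continuous random input restores half a derivative. The second-stage feasible set affects only the constant.
- For a Gaussian local correlation and finite $\mathcal Y$, we show that this smoothness is exact almost surely. At scale $h$, the roughness is confined to about a fraction $h$ of the first-stage space.
- We separate the convergence rates of three global metamodels: kriging with Gaussian correlation, the best linear predictor, and a nonlinear predictor.

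Section 2 reviews related work and Section 3 specifies the model. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. All proofs are in the appendix.

## 2 Background

Stochastic kriging [2] predicts a mean response by treating it as a GP. Without recourse, this agrees with a GP model for the simulator, because the integral of a GP is again a GP; see Toscano-Palmerin and Frazier [3]. With recourse, Xie et al. [1] prove convergence on finite decision sets. Buckingham et al. [4] place a joint GP on $q$ and prove consistency of a knowledge-gradient method. We know of no earlier determination of the smoothness that such a model induces on $G$.

In stochastic programming, differentiability of the expected cost has been studied for linear recourse [5]. Integration can remove kinks under geometric conditions [6]. Gilbert et al. [7] show that integrating out one variable leaves fractional-power singularities where monotonicity fails. Their mechanism reappears in our Lemma 1. Our upper bounds show that all the other ways in which decisions can tie do not make $G$ rougher in mean square.

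The closest covariance calculation concerns two decisions with equal means. It reduces to the arc-cosine kernel of Cho and Saul [8], whose endpoint singularity governs its eigenvalue decay [9]. We prove that the same singularity occurs for every compact decision set. The proof combines Chatterjee's covariance identity for Gaussian extrema [10], the Maurey–Pisier rotation [11], and the detection of jumps by squared increments [12]. A related bounded-variation property is known for the Brownian maximum [13]. The moment law in Theorem 2 resembles the bifractal scaling of Burgers turbulence [14].

It is known that a Gaussian correlation learns rough functions slowly [15] and reports very small variances [16]. It is also known that nonlinear methods can outperform linear ones for piecewise smooth or compositional functions [17, 18]. Theorem 3 uses standard techniques of this kind. Its new content is that these effects arise from recourse alone, with an analytic and correctly modeled simulator, at exponents that we identify.

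## 3 Problem Description

Let $x\in\mathbb R^m$, $y\in\mathcal Y\subset\mathbb R^{d_y}$ and $\xi\in\mathbb R^d$. The local models of [1] do not specify dependence across $x$. We supply it by treating $x$ like the scenario coordinates. Thus

$$
q(x,y,\xi)=\beta(y)+M(x,y,\xi),
$$

where $M$ is a centered GP with

$$
\operatorname{Cov}\big(M(x,y,\xi),M(x',y',\xi')\big)=R(y,y')\,r_\nu\big(|x-x'|^2+|\xi-\xi'|^2\big). \tag{2}
$$

Here $R$ is a correlation function and $r_\nu(s)=\mathrm E e^{-sT}$. For $0<\nu<\infty$, the variable $T$ has density $\nu^\nu t^{-\nu-1}e^{-\nu/t}/\Gamma(\nu)$, which gives the Matérn correlation with smoothness $\nu$. For $\nu=\infty$ we set $T=1$, which gives the Gaussian correlation.

The variance and length scales have been absorbed into the units. The choice $\nu=\infty$ and $R(y,y')=e^{-|y-y'|^2}$ gives the product-form local model of [1] at each $x$.

We write a stationary covariance as $\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$. On $\mathbb R^m$, the Matérn spectral density is proportional to $(4\nu+|\omega|^2)^{-\nu-m/2}$.

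Two observations guide the analysis.

**Observation (1):** If $\mathcal Y$ is a single point and $\nu=\infty$, then $G$ is a GP with Gaussian correlation. Any disagreement between the two metamodels is therefore due to recourse.

**Observation (2):** Let $g,g'$ be independent copies of $M(0,\cdot,0)$, and put

$$
g_\theta=g\cos\theta+g'\sin\theta,\qquad H(g)=\min_{y\in\mathcal Y}\{\beta(y)+g(y)\}.
$$

Define $\psi(\cos\theta)=\operatorname{Cov}(H(g_0),H(g_\theta))$. Comparing covariances with (2) gives

$$
\operatorname{Cov}\big(Q(x,\xi),Q(x',\xi')\big)=\psi\Big(r_\nu\big(|x-x'|^2+|\xi-\xi'|^2\big)\Big). \tag{3}
$$

So the second-stage problem enters the covariance of $G$ through one scalar function.

## 4 The Induced Global Metamodel

We make the following assumptions.

1. The set $\mathcal Y$ is compact, has at least two points, and does not depend on $(x,\xi)$. The trend $\beta$ and the paths of $M$ are continuous.
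2. The law of $g$ has full support in $C(\mathcal Y)$.
3. The distribution $F$ has a square-integrable density $f$.

Assumption 2 holds for Gaussian and Matérn correlations, whose reproducing kernel Hilbert spaces (RKHS) are dense in $C(\mathcal Y)$. For finite $\mathcal Y$, it says that the matrix $R$ is nonsingular. Positive constants $c,C$ may depend on the model and on fixed parameters, but not on $h$, $\omega$ or $N$.

### 4.1 Covariance of the Second-Stage Optimal Cost

Let $y_\theta$ minimize $\beta+g_\theta$.

**Proposition 1.** *Under Assumptions 1–2, $\psi(\rho)=\sum_{n\ge1}w_n\rho^n$ with $w_n\ge0$. The limit*

$$
\kappa=\lim_{\theta\downarrow0}\theta^{-1}\,\mathrm E[1-R(y_0,y_\theta)]
$$

*exists and satisfies $0<\kappa\le \mathrm E\max_y g(y)$. As $\rho\uparrow1$,*

$$
\psi'(\rho)\to1,\qquad \psi''(\rho)\sim\frac{\kappa}{\sqrt{2(1-\rho)}}. \tag{4}
$$

The proof identifies $\kappa$ as the mean rate at which $y_\theta$ jumps, with a jump from $y$ to $y'$ weighted by $1-R(y,y')$. Continuous motion of the minimizer contributes nothing.

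### 4.2 Spectrum of the First-Stage Objective

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let*

$$
\nu_G=\min\{\nu,3/2\}+d/2 .
$$

*Then $G$ is stationary, with a positive continuous spectral density $S$ that satisfies*

$$
\lim_{|\omega|\to\infty}|\omega|^{2\nu_G+m}S(\omega)=4^{\nu_G}\pi^{-m/2}\,\Gamma(\nu_G+m/2)\,I_0B_\nu, \tag{5}
$$

*where*

$$
I_0=\pi^{d/2}\!\int f^2,\qquad 
B_\nu=\frac{\kappa\,(\mathrm ET)^{3/2}}{\sqrt{2\pi}}\,\mathbf 1\{\nu\ge\tfrac32\}+\frac{\nu^\nu}{\Gamma(\nu)}\,\mathbf 1\{\nu\le\tfrac32\}.
$$

*A term whose indicator vanishes is omitted. If $F$ is discrete instead, the conclusion holds with $\nu_G=\min\{\nu,3/2\}$ and $I_0=\Pr\{\xi=\xi'\}$, for independent $\xi,\xi'\sim F$.*

In particular,

$$
c(1+|\omega|)^{-2\nu_G-m}\le S(\omega)\le C(1+|\omega|)^{-2\nu_G-m}. \tag{6}
$$

Local smoothness beyond $3/2$ thus has no effect on the global exponent. The discrete case covers sample average approximation with a common scenario set.

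### 4.3 Sample Paths of the First-Stage Objective

*In this subsection, we further assume that $\nu=\infty$, that $\mathcal Y$ is finite, and that $f$ is smooth with compact support.* Let $\Delta_h^k$ be the $k$-th forward difference in $x_1$ with step $h$.

The first lemma describes what happens when a second-stage decision first becomes optimal for some scenario.

**Lemma 1.** *With positive probability, $G=G_0-D$ on $[0,1]^m$, where $G_0(x)=\int q(x,y^{(0)},\xi)F(d\xi)$ for a fixed $y^{(0)}\in\mathcal Y$, and $D$ has the following property. For each $x'\in[0,1]^{m-1}$ there is $t_0\in[1/4,3/4]$ such that*

$$
D(t,x')=0\quad(t\le t_0),\qquad D(t,x')\ge c\,(t-t_0)^{1+d/2}\quad(t\ge t_0).
$$

The second lemma shows that singular behavior is rare at any given point.

**Lemma 2.** *For all $\varepsilon,s>0$ and all sufficiently large $k$,*

$$
\Pr\{|\Delta_h^kG(0)|>h^s\}\le Ch^{1-\varepsilon},\qquad 0<h\le1 .
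$$

Together with Theorem 1, these lemmas determine the scaling of the increments.

**Theorem 2.** *For every integer $k\ge1$ and every $0<p\le2$,*

$$
\lim_{h\downarrow0}\frac{\log \mathrm E|\Delta_h^kG(0)|^p}{\log h}=\min\Big\{kp,\ 1+p\Big(1+\frac d2\Big)\Big\}. \tag{7}
$$

*Almost surely, $G$ belongs to the Sobolev space $H^s_{\rm loc}(\mathbb R^m)$ if and only if $s<(d+3)/2$.*

A GP with the covariance of $G$ has exponent $p\min\{k,\nu_G\}$ in (7). This is strictly smaller when $p<2$ and $k>\nu_G$. Hence no GP reproduces the increments of $G$, even to the level of exponents.

### 4.4 Convergence of Global Metamodels

Suppose that $N$ second-stage problems are solved exactly. The outputs are $Y_i=Q(x_i,\xi_i)$, where the design points $x_i\in[0,1]^m$ may repeat and the $\xi_i$ are drawn from $F$ independently of each other and of $q$. As in [1], the global metamodel uses the design points and outputs, and not the scenarios. Its error is

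$$
\mathrm{IMSE}=\mathrm E\int_{[0,1]^m}\big(\widehat G(x)-G(x)\big)^2dx,
$$

where the expectation includes $q$.

By stochastic kriging we mean the predictor used in [1]. It has an estimated constant trend, a spatial variance $\tau^2$, and a noise variance $V_{ii}>0$ for the sample mean at the $i$-th distinct design point.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, that $F$ has compact support, and that $N$ is large.*

*(a) Over deterministic designs and predictors $a_0(x)+\sum_i a_i(x)Y_i$ with deterministic coefficients, the smallest IMSE is of order*

$$
N^{-2\nu_G/(2\nu_G+m)} .
$$

*Stochastic kriging with Matérn smoothness $\nu_G$ attains this order on a replicated grid. Its reported variance is within constant factors of its true mean squared error at every point.*

*(b) Consider stochastic kriging with correlation $\exp[-\sum_j\phi_j(x_j-x_j')^2]$. Let the design be sequential and the parameters be estimated in any way, subject to $\phi_j\le\bar\phi$ and $\tau^2/V_{ii}\le N^{\bar b}$ for constants $\bar\phi,\bar b$. Then*

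$$
\mathrm{IMSE}\ge c\Big(\frac{\log\log N}{\log N}\Big)^{2\nu_G}.
$$

*With fixed parameters and the grid of (a), the reported variance is nevertheless $O(N^{-2\nu_G/(2\nu_G+m)})$.*

*(c) If $\nu=\infty$ and $R(y,y')=e^{-|y-y'|^2}$, there are a deterministic design and a nonlinear predictor with*

$$
\mathrm{IMSE}\le C\,(\log N)^{m+d_y+d+2}/N .
$$

The lower bound in (a) covers every covariance function chosen before seeing the data, including nonstationary ones and the true covariance of $G$. Under the model of (c), all of them lose a power of $N$.

## 5 An Illustrative Example

Take two second-stage decisions with equal trends and correlation $R_{12}$. The identity $\min\{a,b\}=(a+b)/2-|a-b|/2$ gives

$$
\psi(\rho)=\frac{1+R_{12}}2\,\rho+\frac{1-R_{12}}\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\Big).
$$

Hence $\kappa=(1-R_{12})/\pi$. For $m=d=1$ and $\nu=\infty$, formula (5) becomes

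$$
S(\omega)\sim\frac{6\sqrt2\,(1-R_{12})}{\pi}\Big(\int f^2\Big)|\omega|^{-5}.
$$

Further decisions change this constant but not the exponent. The table lists the exponents for $\nu=\infty$. Its first two rows have the dimensions of the two examples in [1].

| $m$ | $d$ | Induced smoothness $\nu_G$ | Best linear IMSE |
|---|---|---|---|
| 1 | 1 | $2$ | $N^{-4/5}$ |
| 1 | 4 | $7/2$ | $N^{-7/8}$ |
| 10 | 1 | $2$ | $N^{-2/7}$ |

## 6 Conclusion

A GP model for the simulator determines the smoothness of the first-stage objective. For a smooth simulator, the matching global correlation is Matérn with smoothness $(d+3)/2$. Under the Gaussian local correlation, a faster prediction rate is possible, but it requires a nonlinear predictor or an adaptive design.

Our rates concern prediction on a continuous region, so they do not conflict with the finite-set convergence theorem of [1]. The lower bound in Theorem 3(a) does not cover covariances tuned to the data, and the predictor in Theorem 3(c) is not computationally efficient. Feasible sets that vary with $x$, and moments $p>2$ in (7), are left open.

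## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $q,\ Q,\ G$ | response, second-stage optimal cost, expected optimal cost |
| $m,\ d_y,\ d$ | dimensions of $x$, $y$, $\xi$ |
| $R,\ r_\nu$ | correlations over $y$ and over $(x,\xi)$ |
| $\psi,\ \kappa$ | covariance transform and weighted jump rate |
| $S,\ \nu_G$ | spectral density and smoothness of $G$ |

We use standard facts about Gaussian measures [19]: Mehler's formula, Gaussian tails for suprema of continuous GPs on compact sets, and the support theorem. The last says that the support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS.

## Appendix B. Proof of Proposition 1

Choose unit vectors $v(y)$ in a Hilbert space with $\langle v(y),v(y')\rangle=R(y,y')$. The map $v$ is continuous, and it is injective by Assumption 2.

A continuous GP on a compact metric space, all of whose increments between distinct points have positive variance, almost surely has a unique minimizer [20, Lemma 2.6]. So $u(\theta)=v(y_\theta)$ is almost surely defined for each $\theta$. This process is stationary in $\theta$.

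By Mehler's formula, $\psi(\rho)=\sum_{n\ge1}w_n\rho^n$, where $w_n$ is the variance of the $n$-th Wiener chaos component of $H(g)$. Put $W=\mathrm E\max_y g(y)$.

**Step 1: the minimizer moves at bounded mean speed.** Take increasing sets $\mathcal Y_n\subset\mathcal Y$ with $|\mathcal Y_n|\le n$ and dense union. On $\mathcal Y_n$, write $g(y)=\langle v(y),Z\rangle$ for a finite-dimensional standard normal vector $Z$. Define

$$
H_n(Z)=-\frac1n\log\sum_{y\in\mathcal Y_n}e^{-n(\beta(y)+g(y))}.
$$

Let $\pi_n$ be the probability weights proportional to these summands. Then

$$
\nabla H_n=\sum_y\pi_n(y)v(y),\qquad -\nabla^2H_n=n\operatorname{Cov}_{\pi_n}(v)\succeq0 .
$$

Gaussian integration by parts gives

$$
\mathrm E\operatorname{tr}(-\nabla^2H_n)=-\mathrm E\langle Z,\nabla H_n\rangle=-\mathrm E\sum_y\pi_n(y)g(y)\le W .
$$

Let $Z_\theta$ correspond to $g_\theta$. Its derivative $Z_{\theta+\pi/2}$ is standard normal and independent of $Z_\theta$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so

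$$
\mathrm E\Big\|\frac d{d\theta}\nabla H_n(Z_\theta)\Big\|\le\mathrm E\|\nabla^2H_n\|_F\le W .
$$

Also $Z_0=Z_\theta\cos\theta-Z_{\theta+\pi/2}\sin\theta$. Integration by parts in $Z_{\theta+\pi/2}$ gives

$$
\frac d{d\theta}\mathrm E[H_n(Z_0)H_n(Z_\theta)]=-\sin\theta\ \mathrm E\langle\nabla H_n(Z_0),\nabla H_n(Z_\theta)\rangle .
$$

As $n\to\infty$, we have $H_n\to H$, with $|H_n|\le\|\beta\|_\infty+\|g\|_\infty+1$. For $\eta>0$, the $\pi_n$-mass of $\{\beta+g\ge H+\eta\}$ is eventually at most $ne^{-n\eta/2}$. Hence $\nabla H_n(Z_\theta)\to u(\theta)$ almost surely. Integrating the last two displays and using dominated convergence, we obtain

$$
\mathrm E\|u(\theta)-u(0)\|\le W\theta,\qquad \psi'(\cos\theta)=\mathrm ER(y_0,y_\theta),\qquad 0<\theta<\pi . \tag{8}
$$

**Step 2: the limit exists.** Let $L$ be the variation of $u$ over the dyadic multiples of $2\pi$ in $[0,2\pi]$. By (8) and monotone convergence, $\mathrm EL\le2\pi W$.

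Right limits along these points therefore define a right-continuous periodic function with variation at most $L$ per period. It agrees with $u$ wherever the minimizer is unique, because limits of minimizers are minimizers. We use this version of $u$ and set

$$
\mathcal E_\epsilon(u)=\frac1\epsilon\int_0^{2\pi}\|u(\theta+\epsilon)-u(\theta)\|^2d\theta .
$$

Since $\int_0^{2\pi}\|u(\theta+\epsilon)-u(\theta)\|\,d\theta\le\epsilon L$, we have $\mathcal E_\epsilon(u)\le2L$.

Split $u$ into a step function carrying the jumps larger than $\eta$, and a remainder. For small $\epsilon$, the value of $\mathcal E_\epsilon$ at the step function is the sum of its squared jumps over one period. The remainder has increments at most $2\eta$ over intervals of length $\epsilon$, so its value is at most $2\eta L$.

Now $\mathcal E_\epsilon^{1/2}$ is a seminorm. Letting $\epsilon\to0$ and then $\eta\to0$ shows that $\mathcal E_\epsilon(u)$ converges to the sum of all squared jumps. Since $1-R(y_0,y_\theta)=\frac12\|u(\theta)-u(0)\|^2$, stationarity and dominated convergence show that $\kappa$ exists and

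$$
\kappa=\frac1{4\pi}\,\mathrm E\sum_{0<\theta\le2\pi}\|u(\theta)-u(\theta-)\|^2. \tag{9}
$$

The bound $\kappa\le W$ follows from (8) and $\|u(\theta)-u(0)\|\le2$.

**Step 3: the limit is positive.** Choose disjoint nonempty compact sets $\mathcal Y',\mathcal Y''\subset\mathcal Y$ and continuous functions $\chi',\chi'':\mathcal Y\to[0,1]$ that attain the value 1 and vanish outside $\mathcal Y',\mathcal Y''$, respectively. Put $\Lambda=10(\|\beta\|_\infty+2)$. By Assumption 2, with positive probability

$$
\|g+\Lambda\chi'\|_\infty<1,\qquad \|g'+\Lambda\chi''\|_\infty<1 .
$$

On this event, for $0\le\theta\le\pi/2$, the function $\beta+g_\theta$ is within $\Lambda/10$ of $-\Lambda(\chi'\cos\theta+\chi''\sin\theta)$. All its minimizers therefore lie in $\mathcal Y'\cup\mathcal Y''$. They lie in $\mathcal Y'$ at $\theta=0$ and in $\mathcal Y''$ at $\theta=\pi/2$. The compact sets $v(\mathcal Y')$ and $v(\mathcal Y'')$ are disjoint, so $u$ must jump. By (9), $\kappa>0$.

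Finally, (8) gives $\psi'(1-)=1$ and

$$
\int_\rho^1\psi''=1-\psi'(\rho)\sim\kappa\sqrt{2(1-\rho)} .
$$

Since $\psi''$ is monotone on $[0,1)$, this relation may be differentiated by the monotone density theorem [21, §1.7]. This proves (4). ∎

## Appendix C. Proof of Theorem 1

Let $T_1,T_2,\dots$ be independent copies of $T$, and define the finite measure

$$
\mu=\sum_{n\ge1}w_n\operatorname{Law}(T_1+\dots+T_n).
$$

Then $\psi(r_\nu(s))=\int e^{-st}\mu(dt)$. Put $I(t)=\mathrm Ee^{-t|\xi-\xi'|^2}$ for independent $\xi,\xi'\sim F$. By (3) and Fubini's theorem,

$$
\operatorname{Cov}(G(x),G(x'))=\int e^{-t|x-x'|^2}I(t)\,\mu(dt).
$$

Stationarity of $G$ is inherited from $M$, and

$$
S(\omega)=\int(4\pi t)^{-m/2}e^{-|\omega|^2/(4t)}I(t)\,\mu(dt). \tag{10}
$$

This function is positive. It is continuous because $\int t^{-m/2}\mu(dt)\le\psi(1)\,\mathrm ET^{-m/2}<\infty$.

The density of $\xi-\xi'$ is continuous and is bounded by its value $\int f^2$ at zero. Hence $t^{d/2}I(t)\le I_0$, and $t^{d/2}I(t)\to I_0$ as $t\to\infty$. For discrete $F$, we have $I\le1$ and $I(t)\to\Pr\{\xi=\xi'\}$, and the argument below applies with $d$ replaced by zero.

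Write $r=r_\nu$ and $a=\min\{\nu,3/2\}$. We claim that, as $s\downarrow0$,

$$
\int t^2e^{-st}\mu(dt)=\psi''(r(s))\,r'(s)^2+\psi'(r(s))\,r''(s)\sim B_\nu\,\Gamma(2-a)\,s^{a-2}. \tag{11}
$$

Consider the first term. If $\nu\ge3/2$, then $1-r(s)\sim s\,\mathrm ET$. By (4), the term is asymptotic to $\kappa(\mathrm ET)^{3/2}(2s)^{-1/2}$.

If $\nu<3/2$, choose $\gamma$ with $2\nu/3<\gamma<\min\{\nu,1\}$. Then $1-r(s)\le s^\gamma\mathrm ET^\gamma$, and convexity gives $|r'(s)|\le(1-r(s))/s$. The first term is thus $O(s^{3\gamma/2-2})=o(s^{\nu-2})$.

For the second term, $\psi'(r(s))\to1$. If $\nu\le3/2$, the density of $T$ gives

$$
r''(s)\sim\frac{\nu^\nu\,\Gamma(2-\nu)}{\Gamma(\nu)}\,s^{\nu-2}.
$$

If $\nu>3/2$, then $\mathrm ET^{3/2}<\infty$, and dominated convergence gives $r''(s)=o(s^{-1/2})$. This proves (11).

Karamata's theorem [21, Theorem 1.7.1] states that, for nondecreasing $U$, the relation $\int e^{-st}dU(t)\sim bs^{-\alpha}$ at zero implies $U(t)\sim bt^\alpha/\Gamma(1+\alpha)$ at infinity. For $U(t)=\int_{[0,t]}z^2\mu(dz)$, it gives

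$$
U(t)\sim B_\nu\,t^{2-a}/(2-a).
$$

Since $U(t)\le\psi(1)t^2$, we also have $U(t)\le Ct^{2-a}$ for all $t>0$. Thus the measures with distribution functions $U_\lambda(z)=\lambda^{a-2}U(\lambda z)$ converge vaguely to $B_\nu z^{1-a}dz$, and $U_\lambda(z)\le Cz^{2-a}$.

With $\lambda=|\omega|^2/4$, equation (10) reads

$$
\lambda^{\nu_G+m/2}S(\omega)=(4\pi)^{-m/2}\int z^{-2-(m+d)/2}e^{-1/z}\big[(\lambda z)^{d/2}I(\lambda z)\big]\,dU_\lambda(z).
$$

The bracket is bounded and tends to $I_0$ locally uniformly on $(0,\infty)$. The bound on $U_\lambda$, applied on dyadic intervals, makes both tails of the integral uniformly small. The right side therefore converges to

$$
(4\pi)^{-m/2}I_0B_\nu\int_0^\infty z^{-1-\nu_G-m/2}e^{-1/z}dz=(4\pi)^{-m/2}I_0B_\nu\,\Gamma(\nu_G+m/2).
$$

This is (5). ∎

## Appendix D. Proof of Lemmas 1 and 2

Write $\mathcal Y=\{y^{(0)},\dots,y^{(n)}\}$, $q_i(x,\xi)=q(x,y^{(i)},\xi)$ and $u_i=q_i-q_0$. These fields are smooth. The supremum of any of their derivatives on a compact set has moments of all orders.

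**Proof of Lemma 1.** Choose $\xi_0$ and $0<\varrho\le1$ such that $f$ is bounded away from zero on the ball of radius $2\varrho$ about $\xi_0$. Let $\Xi$ be a closed ball containing the support of $f$. Consider the event that, on $[0,1]^m\times\Xi$,

$$
u_i>0\quad(i\ge2),\qquad \big\|u_1-\big(|\xi-\xi_0|^2+\tfrac12-x_1\big)\big\|_{C^2}<\varrho^2/4 .
$$

Since $R$ is nonsingular, the RKHS of $(q_0,\dots,q_n)$ contains every vector of polynomials multiplied by $e^{-|x|^2-|\xi|^2}$. These approximate any smooth vector field in $C^2$. By the support theorem, the event has positive probability.

On this event, $G=G_0-D$ with $D(x)=\int\max\{-u_1(x,\xi),0\}f(\xi)\,d\xi$. Fix $x'$. The function $t\mapsto\min_{\xi\in\Xi}u_1(t,x',\xi)$ is within $1/4$ of $1/2-t$ and decreases at rate at least $1/2$. It therefore has a unique zero $t_0\in[1/4,3/4]$, and $D(t,x')=0$ for $t\le t_0$.

For $t>t_0$, any minimizing scenario $\xi^*$ satisfies $|\xi^*-\xi_0|^2\le\varrho^2/2$. It is interior to $\Xi$, so Taylor's theorem gives

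$$
u_1(t,x',\xi)\le-\tfrac12(t-t_0)+C|\xi-\xi^*|^2 .
$$

Integrating over a ball of radius $c\sqrt{t-t_0}\le\varrho$ about $\xi^*$ gives the lower bound on $D$. ∎

**Proof of Lemma 2.** We may assume $\varepsilon<1/2$. For each $x$, ties almost surely occur on a null set of scenarios. So $G(x)$ is the sum of

$$
J(x)=\int fq_0\prod_{i=1}^n\mathbf 1\{u_i>0\}\,d\xi
$$

and $n$ similar terms. It suffices to treat $J$.

**Step 1: decomposition by scale.** Fix a large integer $L$. Choose $\eta\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,L$. Put

$$
\chi(t)=\int_{-\infty}^t\eta,\qquad \zeta(t)=\chi(t)-\chi(t/2).
$$

The function $\zeta$ is supported in $[-2,2]$, and its moments of orders $0,\dots,L-1$ vanish. Hence $\zeta=\Upsilon^{(L)}$ for a smooth compactly supported $\Upsilon$.

Let $\zeta_0=\chi$ and $\zeta_j=\zeta$ for $j\ge1$. Then $\chi(2^lt)=\sum_{j=0}^l\zeta_j(2^jt)$. For $\mathbf j\in\{0,1,\dots\}^n$, define

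$$
J_{\mathbf j}=\int fq_0\prod_i\zeta_{j_i}(2^{j_i}u_i)\,d\xi,\qquad 
J^{[l]}=\int fq_0\prod_i\chi(2^lu_i)\,d\xi .
$$

Then $J^{[l]}=\sum_{\max\mathbf j\le l}J_{\mathbf j}$, and $J^{[l]}(x)\to J(x)$ almost surely. We will prove that, for suitable $L$ and with $\lambda=2^{\max\mathbf j}$,

$$
\Pr\{|J_{\mathbf j}(x)|>\lambda^{-2s-3}\}\le C\lambda^{-1+\varepsilon}. \tag{12}
$$

We may take $\lambda$ large. Put $\lambda_i=2^{j_i}$, relabel so that $\lambda_1=\lambda$, and let $\mathcal A=\{i:j_i\ge1\}$. Set

$$
\delta=\varepsilon/(n+2d+2),\qquad b=\lambda^\delta .
$$

Outside an event of probability $O(\lambda^{-1})$, all $\xi$-derivatives of the $q_i(x,\cdot)$ of order at most $L+1$ are bounded by $b$ on a fixed neighborhood of the support of $f$. Step 2 takes place under this bound.

**Step 2: cancellation.** A smooth partition of unity at scale $\lambda^{-1/2}$ splits $J_{\mathbf j}(x)$ into $O(\lambda^{d/2})$ pieces. In the piece centered at $\xi_0$, substitute $\xi=\xi_0+\lambda^{-1/2}z$ with $z\in[-1,1]^d$. For $i\in\mathcal A$, write

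$$
U_i(z)=\lambda_iu_i(x,\xi)=\alpha_i+\ell_i\cdot z+e_i(z),
$$

where

$$
\alpha_i=\lambda_iu_i(x,\xi_0),\qquad \ell_i=\lambda_i\lambda^{-1/2}\nabla_\xi u_i(x,\xi_0).
$$

Since $\lambda_i\le\lambda$, the remainder $e_i$ and its derivatives up to order $L+1$ are bounded by $Cb$. The piece vanishes unless

$$
\text{some }z\in[-1,1]^d\text{ satisfies }|\alpha_i+\ell_i\cdot z|\le Cb\text{ for all }i\in\mathcal A. \tag{13}
$$

Define

$$
P=\mathrm{Id}+\sum_{i\in\mathcal A\setminus\{1\}}\ell_i\ell_i^\top,\qquad \gamma=(\ell_1^\top P^{-1}\ell_1)^{1/2}.
$$

Suppose that $\gamma\ge b^2$, and put $w=P^{-1}\ell_1/\gamma$. Then $w^\top Pw=1$. Hence $|w|\le1$ and $|\ell_i\cdot w|\le1$ for $i\in\mathcal A\setminus\{1\}$, whereas $\ell_1\cdot w=\gamma$. In particular, $\partial_wU_1\ge\gamma/2$.

Write the piece as $\lambda^{-d/2}\int\zeta(U_1)\Theta\,dz$, where the compactly supported function $\Theta$ collects the other factors. For $0\le j\le L$,

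$$
|\partial_w^j\Theta|\le Cb^{j+1},\qquad |\partial_w^j(1/\partial_wU_1)|\le C/\gamma .
$$

Since $\zeta(U_1)=\big((\partial_wU_1)^{-1}\partial_w\big)^L\Upsilon(U_1)$, integrating by parts $L$ times bounds the piece by

$$
C\lambda^{-d/2}b^{L+1}\gamma^{-L}\le C\lambda^{-d/2}b^{1-L}.
$$

Choose $L$ with $\delta(L-1)>2s+3$. Call a center *bad* if (13) holds and $\gamma<b^2$. If no center is bad, then $|J_{\mathbf j}(x)|\le\lambda^{-2s-3}$.

**Step 3: probability of a bad center.** We now use the unconditioned law. By (2) and Assumption 2, the values $(u_i)$ and the gradients $(\nabla_\xi u_i)$ at a point are independent nondegenerate Gaussian vectors. Their laws do not depend on the point.

Let $\mathbf L$ have rows $\ell_i^\top$, $i\in\mathcal A$. Condition (13) places $(\alpha_i)_{i\in\mathcal A}$ in the image of a ball of radius $Cb$ under $[\mathbf L,\mathrm{Id}]$. This image has volume at most

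$$
Cb^n\det(\mathrm{Id}+\mathbf L\mathbf L^\top)^{1/2}=Cb^n(1+\gamma^2)^{1/2}(\det P)^{1/2}.
$$

Given gradients with $\gamma<b^2$, the probability of (13) is therefore at most

$$
Cb^{n+2}(\det P)^{1/2}\prod_{i\in\mathcal A}\lambda_i^{-1}.
$$

Given the other gradients, $\ell_1$ has density at most $C\lambda^{-d/2}$. The conditional probability of $\gamma<b^2$ is thus at most $Cb^{2d}\lambda^{-d/2}(\det P)^{1/2}$.

Hadamard's inequality and $|\ell_i|^2\le\lambda_i|\nabla_\xi u_i|^2$ give

$$
\mathrm E\det P\le\mathrm E\prod_{i\in\mathcal A\setminus\{1\}}(1+|\ell_i|^2)\le C\prod_{i\in\mathcal A\setminus\{1\}}\lambda_i .
$$

Combining these three bounds, a center is bad with probability at most $Cb^{n+2d+2}\lambda^{-1-d/2}$. A union bound over the centers proves (12).

**Step 4: summation.** Choose $l$ with $2^l\le h^{-(1-\varepsilon)}<2^{l+1}$. At most $(j+1)^n$ indices have $\max\mathbf j=j$. By (12), at all $k+1$ points that enter $\Delta_h^k$ we have

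$$
|J-J^{[l]}|\le\sum_{j>l}(j+1)^n2^{-j(2s+3)}\le Ch^{s+1},
$$

except with probability at most $C\sum_{j>l}(j+1)^n2^{-j(1-\varepsilon)}\le Ch^{1-2\varepsilon}$.

Differentiation under the integral gives

$$
\mathrm E|\Delta_h^kJ^{[l]}(0)|\le C(2^lh)^k\le Ch^{\varepsilon k}.
$$

If $\varepsilon k\ge s+2$, this difference exceeds $h^{s+1}$ with probability at most $Ch$. Thus $|\Delta_h^kG(0)|\le Ch^{s+1}$ outside an event of probability $Ch^{1-2\varepsilon}$. For small $h$, we have $Ch^{s+1}\le h^s$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

## Appendix E. Proof of Theorem 2

Put $s_p=1+d/2+1/p$, so that the right side of (7) is $p\min\{k,s_p\}$.

**Upper bound.** For $k>(d+3)/2$, inequality (6) gives

$$
\mathrm E|\Delta_h^kG(0)|^2=\int|e^{ih\omega_1}-1|^{2k}S(\omega)\,d\omega\le Ch^{d+3}.
$$

Apply Lemma 2 with $s=s_p$, and use Hölder's inequality on its exceptional event. For all sufficiently large $k$,

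$$
\mathrm E|\Delta_h^kG(0)|^p\le h^{ps_p}+Ch^{p(d+3)/2}\,h^{(1-\varepsilon)(1-p/2)}\le Ch^{ps_p-\varepsilon}. \tag{14}
$$

We pass to smaller $k$ by Marchaud's argument. Let $\bar p=\min\{p,1\}$ and $\Omega_k(h)=(\mathrm E|\Delta_h^kG(0)|^p)^{\bar p/p}$. The polynomial $2^k(z-1)^k-(z^2-1)^k$ is divisible by $(z-1)^{k+1}$. Substitute the shift by $h$ for $z$. Stationarity and the triangle inequality give

$$
\Omega_k(h)\le2^{-k\bar p}\,\Omega_k(2h)+C\,\Omega_{k+1}(h).
$$

The function $\Omega_k$ is bounded. By iteration, a bound $\Omega_{k+1}(h)\le Ch^{\bar ps}$ implies

$$
\Omega_k(h)\le Ch^{\bar p\min\{k,s\}}\log(2/h).
$$

Descending from (14) and letting $\varepsilon\downarrow0$ gives $\mathrm E|\Delta_h^kG(0)|^p\le h^{p\min\{k,s_p\}-o(1)}$ for every $k$.

**Lower bound.** Work on the event of Lemma 1. There $G=G_0$ on the part of the cube with $x_1\le1/4$. The derivative $\partial_{x_1}^kG_0(0)$ is a nondegenerate normal variable, so it is almost surely nonzero. Fatou's lemma gives $\mathrm E|\Delta_h^kG(0)|^p\ge ch^{kp}$ for small $h$. This suffices when $k\le1+d/2$.

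Now let $k>1+d/2$, and consider

$$
t_0-(k-\tfrac12)h\le t\le t_0-(k-1)h .
$$

Among $t,t+h,\dots,t+kh$, only the last point exceeds $t_0$, and it does so by at least $h/2$. Hence $|\Delta_h^kD(t,x')|\ge ch^{1+d/2}$. Since $\Delta_h^kG_0=O(h^k)$ uniformly, for all sufficiently small $h$ we have

$$
\int_{[0,1]^m}|\Delta_h^kG|^p\ge ch^{1+p(1+d/2)}. \tag{15}
$$

Stationarity and Fatou's lemma give the remaining lower bound in (7).

**Sobolev regularity.** For $s<\nu_G=(d+3)/2$, inequality (6) gives $\int(1+|\omega|^2)^sS(\omega)\,d\omega<\infty$. Thus $\mathrm E\|\varphi G\|_{H^s}^2<\infty$ for each $\varphi\in C_c^\infty$, and $G\in H^s_{\rm loc}$ almost surely.

If $G\in H^{\nu_G}_{\rm loc}$ and $k>\nu_G$, Plancherel's theorem applied to a cutoff of $G$ gives

$$
\int_0^1h^{-2\nu_G-1}\int_{[0,1]^m}|\Delta_h^kG|^2\,dx\,dh<\infty .
$$

This contradicts (15) with $p=2$. So $G\notin H^{\nu_G}_{\rm loc}(\mathbb R^m)$ with positive probability. That event is invariant under translations in $x$. The Gaussian field $M$ is mixing under these translations, since its correlations tend to zero. The probability is therefore one. ∎

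## Appendix F. Proof of Theorem 3

**Part (a).** Given $q$, the errors $Y_i-G(x_i)$ are independent and centered. Their unconditional variance is

$$
V=\operatorname{Var}Q-\operatorname{Var}G=\int(1-I(t))\,\mu(dt)>0 .
$$

So the variance of the prediction error at $x$ equals

$$
\int\Big|e^{i\omega\cdot x}-\sum_ja_je^{i\omega\cdot x_j}\Big|^2S(\omega)\,d\omega+V\sum_ja_j^2. \tag{16}
$$

For $h\le1$, let $\varphi$ be a smooth bump of height one and radius $h$ centered at $x$. Its squared $H^{\nu_G+m/2}$ norm is at most $Ch^{-2\nu_G}$. Let $N_x$ count the design points within distance $h$ of $x$, with multiplicity. Fourier inversion, (6) and the Cauchy–Schwarz inequality give

$$
\Big(1-\sum_ja_j\varphi(x_j)\Big)^2\le Ch^{-2\nu_G}\,\mathrm{MSE}(x),\qquad 
\Big(\sum_ja_j\varphi(x_j)\Big)^2\le\frac{N_x}V\,\mathrm{MSE}(x).
$$

Thus $\mathrm{MSE}(x)\ge c/(h^{-2\nu_G}+N_x)$. Since $\int N_x\,dx\le CNh^m$, Jensen's inequality gives

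$$
\mathrm{IMSE}\ge c/(h^{-2\nu_G}+Nh^m).
$$

The choice $h=N^{-1/(2\nu_G+m)}$ proves the lower bound.

For the upper bound, take a grid with spacing of this order and spread the replications evenly. Fix an integer $k>\nu_G$. Tensor Lagrange interpolation of the sample means at $k^m$ neighboring nodes reproduces polynomials of degree less than $k$. Its weights on the $Y_j$ sum to one and satisfy

$$
\Big|e^{i\omega\cdot x}-\sum_ja_je^{i\omega\cdot x_j}\Big|\le C\min\{1,|h\omega|^k\},\qquad \sum_ja_j^2\le\frac C{Nh^m}.
$$

Let stochastic kriging use a fixed spectral density $S_0$ and a fixed noise variance $V_0>0$ per replication. Its reported variance is the minimum of (16) over weights summing to one, with $(S_0,V_0)$ in place of $(S,V)$. If $S_0(\omega)\le C(1+|\omega|)^{-2\nu_G-m}$, this minimum is at most

$$
C\big(h^{2\nu_G}+(Nh^m)^{-1}\big)\le CN^{-2\nu_G/(2\nu_G+m)}. \tag{17}
$$

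The predictor is unbiased because $G$ has constant mean. For Matérn smoothness $\nu_G$, the ratio $S/S_0$ is bounded above and below by (6). Hence the true and reported errors are comparable.

**Part (b).** The bound (17) also applies to a Gaussian spectral density, which proves the last assertion.

Let $\|\cdot\|_\phi$ be the RKHS norm of the correlation function, and let $\bar Y_i$ be the sample means at the distinct design points. The predictor is $\widehat G=\widehat\mu_0+\widehat g$, where $(\widehat\mu_0,\widehat g)$ minimizes

$$
\sum_i\frac{(\bar Y_i-\mu_0-g(x_i))^2}{V_{ii}}+\frac{\|g\|_\phi^2}{\tau^2}.
$$

Let $\|q\|_\infty$ be the supremum of $|q|$ over $[0,1]^m\times\mathcal Y\times\operatorname{supp}F$. Comparison with $(0,0)$ gives $\|\widehat g\|_\phi^2\le N^{\bar b+1}\|q\|_\infty^2$.

The spectral measure of the correlation is normal with covariance $2\operatorname{diag}(\phi)$. So the square of any $n$-th derivative of $\widehat g$ along a unit vector is at most $\|\widehat g\|_\phi^2(4\bar\phi)^nn!$. Let $\mathcal P_n$ denote the polynomials of degree less than $n$, and measure distance in $L^2([0,1]^m)$. Taylor's theorem gives

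$$
\mathrm E\operatorname{dist}(\widehat G,\mathcal P_n)^2\le CN^{\bar b+1}\frac{(4m\bar\phi)^n}{n!}\le\frac1N, \tag{18}
$$

where $n=\lceil C_1\log N/\log\log N\rceil$ and $C_1$ is sufficiently large.

Now take $(2n)^m$ disjointly supported translates of a smooth bump at scale $1/(2n)$ in the cube. Since $\dim\mathcal P_n\le n^m$, their span contains $n^m$ orthonormal functions orthogonal to $\mathcal P_n$. Each such function $\varphi$ has $\|\nabla\varphi\|_2\le Cn$. At least three quarters of its Fourier energy therefore lies in $|\omega|\le2Cn$, and (6) gives

$$
\mathrm E\langle G,\varphi\rangle^2\ge cn^{-2\nu_G-m}.
$$

By Bessel's inequality, $\mathrm E\operatorname{dist}(G,\mathcal P_n)^2\ge cn^{-2\nu_G}$. Combining this with (18) proves (b).

**Part (c).** Put $z=(x,y,\xi)$ and $d_*=m+d_y+d$. The Gaussian correlation gives the expansion

$$
M(z)=\sum_\alpha Z_\alpha e_\alpha(z),\qquad e_\alpha(z)=(2^{|\alpha|}/\alpha!)^{1/2}z^\alpha e^{-|z|^2},
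$$

with independent standard normal $Z_\alpha$. On our compact domain, $\sum_\alpha e^{|\alpha|}\|e_\alpha\|_\infty<\infty$.

Let $n=\lceil2\log N\rceil$ and $B=C_0\sqrt{\log N}$, with $C_0$ large. With probability at least $1-C/N$,

$$
\|q\|_\infty\le B,\qquad \max_{|\alpha|\le n}|Z_\alpha|\le N,\qquad \Big\|\sum_{|\alpha|>n}Z_\alpha e_\alpha\Big\|_\infty\le\frac1N. \tag{19}
$$

The first two bounds follow from Gaussian tails, and the third from Markov's inequality.

Consider all responses $\beta+\sum_{|\alpha|\le n}t_\alpha e_\alpha$ with $t_\alpha\in N^{-1}\mathbb Z\cap[-N,N]$. Form the expected optimal cost of each by (1), and clip it to $[-B,B]$. This gives a finite class $\mathcal C$ with $\log|\mathcal C|\le C(\log N)^{d_*+1}$. The map $q\mapsto G$ is 1-Lipschitz in the supremum norm. So under (19), some member of $\mathcal C$ is uniformly within $C/N$ of $G$.

Draw the design points independently and uniformly, and let $\widehat G$ be the least-squares fit in $\mathcal C$. We apply the standard argument for finite classes [22], conditionally on a $q$ satisfying (19). For $g\in\mathcal C$, put

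$$
\mathcal R(g)=\|g-G\|_2^2,\qquad X_i(g)=(Y_i-g(x_i))^2-(Y_i-G(x_i))^2 .
$$

Then $\mathrm EX_i=\mathcal R(g)$, $|X_i|\le4B^2$ and $\mathrm EX_i^2\le16B^2\mathcal R(g)$. Set $t=1/(32B^2)$. The inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$ gives $\mathrm Ee^{-tX_i}\le e^{-t\mathcal R(g)/2}$. With $\bar X$ the sample average,

$$
\mathrm E\sum_{g\in\mathcal C}\exp\big\{tN\big(\tfrac12\mathcal R(g)-\bar X(g)\big)\big\}\le|\mathcal C| .
$$

Keep only the term $g=\widehat G$ and apply Jensen's inequality. Since $\mathrm E\bar X(\widehat G)\le\min_{\mathcal C}\mathcal R$,

$$
\mathrm E\,\mathcal R(\widehat G)\le2\min_{\mathcal C}\mathcal R+\frac{64B^2\log|\mathcal C|}N\le\frac{C(\log N)^{d_*+2}}N .
$$

When (19) fails, the loss is at most $2B^2+2\|q\|_\infty^2$. By the Gaussian tail of $\|q\|_\infty$, this contributes $O(B^2/N)$ to the IMSE. Finally, some deterministic design performs at least as well as the average over random designs. ∎
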